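# Rigidity of Stable Regularizations for Quasi-Variational Inequalities in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone quasi-variational inequalities on a compact convex subset of $\mathbb R^n$, with a fixed continuous constraint map whose values are convex and have nonempty interior. First, under a regularity condition that is automatic for maps with convex graph, we prove a rigidity theorem. The solutions of every parametric problem can be enclosed in arbitrarily accurate approximations that are both upper and lower stable if and only if the quasi-variational inequality coincides with the variational inequality on the fixed points of the constraint map. Then, for maps with convex graph, we determine when at least some solutions can always be approximated stably. Finally, for a ball moved by a linear map of norm at most $1/4$ and operators bounded by $1$, we find the least tolerance compatible with a stable enclosure, up to absolute constants.

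*Keywords:* Quasi-variational inequality, approximate solution, closed map, lower semicontinuous map, rigidity

*Mathematics Subject Classification:* 49J40, 49K40, 47J20

## 1. Introduction

In a quasi-variational inequality the feasible set moves with the unknown. Typical sources of such a dependence are

- moving sets, $S(u)=C+m(u)$, [16], [19],
- implicit inequality constraints, $S(u)=\{w\in K: g_i(u,w)\le 0,\ i=1,\dots,l\}$,
- games with a shared constraint, [7], [17].

Given a compact convex set $K\subseteq\mathbb R^n$, a set-valued map $S$ from $K$ to $K$ and operators $A_t:K\to\mathbb R^n$ depending on a parameter, the problem reads

$$(QVI)(t)\qquad \text{find } u\in S(u) \text{ such that } \langle A_tu,u-w\rangle\le 0\quad\forall\, w\in S(u).$$

For continuous data its solution map $\mathcal Q$ is closed (*upper stable*), but it need not be lower semicontinuous (*lower stable*). Hierarchical problems call for both properties. For this reason Lignola and Morgan [12] introduced four maps of approximate solutions, $\mathcal Q_r$, $\mathcal{LQ}_r$, $\mathcal T_r$ and $\mathcal{LT}_r$, for general bifunctions. Their final results, [12, Corollaries 5.5 and 5.6], assert both stability properties for $\mathcal{LQ}_r$ and $\mathcal Q_r$. The main hypotheses are that the constraint map has convex graph and that the bifunction is jointly strictly quasi-concave, respectively quasi-convex. (These statements need a correction; see Example 2.4.)

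One would like to replace the hypothesis on the bifunction by monotonicity, changing the notion of approximate solution if necessary. We determine the constraint maps for which this can be done. Let $S$ be continuous, with convex values having nonempty interior, and let $X$ be its set of fixed points.

- Suppose that $u\in\operatorname{int}S(u)$ for all $u\in\operatorname{int}X$, as happens when $S$ has convex graph. Arbitrarily accurate stable approximations containing all the solutions exist for every monotone problem if and only if $X$ is convex and $(QVI)(t)$ is the variational inequality on $X$ with the same operator (Theorem 4.4).
- Suppose that $S$ has convex graph. Arbitrarily accurate stable approximations with nonempty values exist for every monotone problem if and only if the solutions of the variational inequality on $X$ always solve $(QVI)(t)$ (Theorem 5.2).
- Let $S(u)$ be the unit ball centered at $Lu$, with $L$ linear and $\|L\|\le 1/4$, and let $\varepsilon$ be the largest off-diagonal entry of $L$ over all orthonormal bases. For monotone operators bounded by $1$, the least tolerance at which all the solutions can always be stably enclosed lies between $\varepsilon^2/2000$ and $10\,\varepsilon^2$ (Theorem 6.1).

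In the first two results the obstruction does not depend on how approximate solutions are defined. It is produced by a single smooth strongly convex potential, with a forcing term depending on one real parameter.

The earlier results closest to ours give sufficient conditions for stability. They concern approximate solutions of variational inequalities [11], approximate Nash equilibria [15], [6], exact solutions of quasi-equilibrium problems [2], and extremal solutions of obstacle-type problems [1]. Applications of regularization to hierarchical problems are developed in [13] and [14]. For moving sets, the solution is unique and stable when the motion is small relative to the condition number of the operator [16], [19]; the reduction to a variational inequality in [19] changes both the variable and the operator. The fact that a variational inequality can provide some solutions of a quasi-variational one goes back to Rosen [17] and Harker [7]; see also [5]. Theorem 5.2 shows that, for convex graphs, this property is also necessary for stable approximation. We know of no earlier characterization of the constraint maps that allow stable regularizations.

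Sections 2 and 3 contain the definitions and the tools. The three theorems are proved in Sections 4, 5 and 6.

## 2. Basic notations and background

The space $\mathbb R^n$ carries the Euclidean norm. We write $\operatorname{int}H$ and $\operatorname{bd}H$ for the interior and the boundary of $H$ in $\mathbb R^n$, and $B(H,r)=\{u:d(u,H)\le r\}$. The set $K$ is always nonempty, compact and convex, and the map $S$ from $K$ to $K$ satisfies

$$(\Sigma)\qquad S \text{ is closed and lower semicontinuous, and each } S(u) \text{ is convex with nonempty interior.}$$

In particular $S$ is continuous for the Hausdorff distance. Assumptions *ii)* and *vii)* of [12, Corollary 5.5] also make the values compact with nonempty interior, so they too force the dimension to be finite.

We put
$$X=\{u\in K:u\in S(u)\},\qquad X^\circ=\{u\in K:u\in\operatorname{int}S(u)\}.$$
The set $X$ is compact. The normal cone to a convex set $C$ at $u\in C$ is denoted by $N_C(u)$, and
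$$M(u)=N_{S(u)}(u)\qquad (u\in X).$$
The map $M$ has closed graph because $S$ is lower semicontinuous. Moreover $M(u)=\{0\}$ exactly when $u\in X^\circ$, and

$$\langle\xi,w-u\rangle<0\qquad\text{for }\ \xi\in M(u)\setminus\{0\},\ \ w\in\operatorname{int}S(u).\tag{1}$$

**Lemma 2.1.** *The set $\{(u,w):w\in\operatorname{int}S(u)\}$ is open in $K\times\mathbb R^n$. There is a continuous map $s:K\to K$ with $s(u)\in\operatorname{int}S(u)$ for all $u$. The set $X^\circ$ is open and nonempty.*

**Proof.** The first assertion is standard (compare [12, Lemma 3.4]). Indeed, a point $w\in\operatorname{int}S(u)$ is interior to a simplex with vertices in $S(u)$, and lower semicontinuity applies to the vertices. Constant maps are therefore local selections of $\operatorname{int}S$, and a partition of unity gives $s$. The set $X^\circ$ is open in $K$ and contained in $\operatorname{int}K$, so it is open. It contains the fixed points of $s$, which exist by Brouwer's theorem. $\square$

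We call $S$ *regular* if $X^\circ=\operatorname{int}X$. Only the inclusion $\operatorname{int}X\subseteq X^\circ$ is in question.

**Lemma 2.2.** *The map $S$ is regular in each of the following cases:*

i) *$S$ has convex graph;*

ii) *$S(u)=C+m(u)$, where $m$ is a contraction;*

iii) *$S(u)=\{w\in K:g_i(u,w)\le0,\ i=1,\dots,l\}$, where the $g_i$ are continuous and $u\mapsto\max_i g_i(u,u)$ has no local maximum of value $0$ in $\operatorname{int}K$.*

**Proof.** Let $u\in\operatorname{int}X$. In case i), take $z\in X^\circ$ and write $u=\lambda z+(1-\lambda)v$ with $v\in X$ and $0<\lambda<1$. Then $S(u)$ contains $\lambda S(z)+(1-\lambda)v$, which is a neighborhood of $u$. In case ii), $I-m$ maps $\operatorname{int}X$ onto an open subset of $C$, so $u-m(u)\in\operatorname{int}C$. In case iii), one has $u\in\operatorname{int}K$ and $\max_i g_i(u,u)<0$. $\square$

A *monotone problem* consists of a compact metric space $T$ and a continuous map $(t,u)\in T\times K\mapsto A_tu\in\mathbb R^n$ such that every $A_t$ is monotone. Its solution map is
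$$\mathcal Q(t)=\{u\in X:-A_tu\in M(u)\}.$$
For $r>0$, following [12], let
$$\begin{aligned}\mathcal Q_r(t)&=\{u\in K: d(u,S(u))\le r,\ \ \langle A_tu,u-w\rangle\le r\ \ \forall\,w\in S(u)\},\\ \mathcal{LQ}_r(t)&=\{u\in K: d(u,S(u))\le r,\ \ \langle A_tw,u-w\rangle\le r\ \ \forall\,w\in S(u)\}.\end{aligned}$$

**Definition 2.3.** A set-valued map $G$ from $T$ to $K$ is *stable* if it is closed and lower semicontinuous. A monotone problem admits

- *stable regularizations* if for every $r>0$ there is a stable $G$ with $\mathcal Q(t)\subseteq G(t)\subseteq\mathcal Q_r(t)$ for all $t$;
- *stable selections* if for every $r>0$ there is a stable $G$ with $\emptyset\ne G(t)\subseteq\mathcal Q_r(t)$ for all $t$.

The choice of $\mathcal Q_r$ in this definition is immaterial. By continuity, the graph $\operatorname{gph}\mathcal Q_r$ is a neighborhood of $\operatorname{gph}\mathcal Q$ in $T\times K$, and by monotonicity $\mathcal Q_r\subseteq\mathcal{LQ}_r$. By the Minty lemma [12, Lemma 3.1], the compact sets $\operatorname{gph}\mathcal{LQ}_r$ decrease to $\operatorname{gph}\mathcal Q$ as $r\downarrow0$. Hence both families are bases of neighborhoods of $\operatorname{gph}\mathcal Q$.

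So the definition covers every scheme whose graphs eventually lie in each neighborhood of $\operatorname{gph}\mathcal Q$. This includes the maps $\mathcal T_r$ and $\mathcal{LT}_r$ of [12], which are contained in $\mathcal{LQ}_{r'}$ for $r'=r\max\{1,\operatorname{diam}K\}$.

The counterexamples in Sections 4 and 5 are *test problems*. By this we mean that $T=[0,1]$ and
$$A_tu=\nabla\phi(u)-\nabla\phi(y_t),\qquad y_t=(1-t)y_0+ty_1,$$
where $y_0,y_1\in B(K,1)$ and $\phi\in C^\infty(\mathbb R^n)$ has positive definite Hessian on $B(K,1)$. Since $\nabla\phi$ is injective on $B(K,1)$,

$$y_t\in\mathcal Q(t)\ \text{ whenever } y_t\in X,\qquad\text{and}\qquad \mathcal Q(t)\cap X^\circ\subseteq\{y_t\}.\tag{2}$$

The next example, the only place where $S$ depends on $t$, explains the correction mentioned in the Introduction.

**Example 2.4.** Let $0<r<1$, $K=[0,1]$, $T=[r/2,1]$, $f(t,u,w)=u-w$ and
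$$S(t,u)=[\max\{0,2u-1-t\},\,1].$$
This map is continuous, has convex graph, and all its values contain $[1-r/2,1]$. One finds
$$\mathcal Q_r(t)=\mathcal{LQ}_r(t)=\{u\in K:\min\{u,1+t-u\}\le r\}.$$
This set is $[0,r]\cup\{1\}$ for $t=r$ and $[0,r]$ for $t>r$, so lower stability fails.

If strict quasi-convexity or quasi-concavity is required only between points with different values, the linear function $f$ has both properties. All the hypotheses of [12, Corollaries 5.5 and 5.6] then hold. If it is required between all distinct points, it is incompatible with the standing assumption $f(t,u,u)=0$ of [12], unless $K$ is a singleton. The proof of [12, Proposition 5.2] uses the inclusion $S(t,\lambda z+(1-\lambda)u)\subseteq\lambda S(t,z)+(1-\lambda)S(t,u)$, whereas a convex graph gives the opposite one.

## 3. Stable maps and variational inequalities

A stable map cannot abandon an isolated branch of solutions. This elementary principle is related to the essential components of Kinoshita [10].

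Let $T=[0,1]$ and let $J\subseteq T$ be a compact interval. A *branch* of a closed map $G$ over $J$ is a set $Z$ that is both open and closed in $\operatorname{gph}G\cap(J\times K)$. We write $Z(t)=\{u:(t,u)\in Z\}$.

**Lemma 3.1.** *Consider a monotone problem with $T=[0,1]$.*

i) *If $Z$ is a branch over $J$ of a stable map, then the sets $Z(t)$, $t\in J$, are all empty or all nonempty.*

ii) *Let $G_k\subseteq\mathcal Q_{1/k}$ be stable maps and let $G_\infty(t)=\limsup_k G_k(t)$ in the Painlevé–Kuratowski sense. If $Z$ is a branch of $\mathcal Q$ over $J$, then the sets $G_\infty(t)\cap Z(t)$, $t\in J$, are all empty or all nonempty.*

iii) *If $\mathcal Q$ has a branch $Z$ over $[0,1]$ with $Z(0)\ne\emptyset$ and $Z(1)=\emptyset$, then the problem does not admit stable regularizations.*

**Proof.** i) The projection of $Z$ on $J$ is closed by compactness and open by lower semicontinuity.

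ii) Enclose $Z$ and its complement in $\operatorname{gph}\mathcal Q\cap(J\times K)$ in disjoint open subsets $W$ and $W'$ of $J\times K$. For large $k$ the graph of $G_k$ over $J$ lies in $W\cup W'$, so $W\cap\operatorname{gph}G_k$ is a branch of $G_k$.

Suppose that $G_\infty(t_0)$ meets $Z(t_0)$ for some $t_0\in J$. Then this branch is nonempty for infinitely many $k$. Given $t\in J$, part i) provides for these $k$ points $u_k\in G_k(t)$ with $(t,u_k)\in W$. A cluster point $u$ of $(u_k)$ belongs to $G_\infty(t)\subseteq\mathcal Q(t)$ and satisfies $(t,u)\notin W'$. Hence $u\in Z(t)$.

iii) If $\mathcal Q\subseteq G_k$ for all $k$, then $G_\infty=\mathcal Q$, and ii) applies. $\square$

The positive results rely on the next lemma. Its proof is one implicit step of the best response dynamics, along which the gap function of a monotone operator is known to decay [9].

**Lemma 3.2.** *Consider a monotone problem, a nonempty compact convex set $C\subseteq K$ and $\rho>0$. Put*
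$$\gamma_t(u)=\max_{w\in C}\langle A_tu,u-w\rangle,\qquad G^C_\rho(t)=\{u\in C:\gamma_t(u)\le\rho\}.$$
*Then $G_\rho^C$ is stable and has nonempty values.*

**Proof.** The map is closed by continuity. Its values are nonempty because a variational inequality with continuous operator on a compact convex set has a solution [8].

Let $u\in C$ and $0<\lambda\le1$. Let $v=(1-\lambda)u+\lambda z$, with $z\in C$, solve the variational inequality for $A_t$ on $(1-\lambda)u+\lambda C$. Then $z$ minimizes $\langle A_tv,\cdot\rangle$ on $C$. Since $u-v=\lambda(u-z)$, monotonicity gives
$$\gamma_t(v)=(1-\lambda)\langle A_tv,u-z\rangle\le(1-\lambda)\langle A_tu,u-z\rangle\le(1-\lambda)\gamma_t(u).$$
If $u\in G_\rho^C(t_0)$, the right-hand side is smaller than $\rho$ for $t$ near $t_0$. For such $t$ we get $d(u,G_\rho^C(t))\le\lambda\operatorname{diam}C$. As $\lambda$ is arbitrary, the map is lower semicontinuous. $\square$

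**Proposition 3.3.** *Suppose that $X$ is convex and $N_X\subseteq M$ on $X$. Then every monotone problem admits stable selections, which can be taken single-valued. If $N_X=M$ on $X$, every monotone problem admits stable regularizations.*

**Proof.** Let $\mathcal V(t)=\{u\in X:-A_tu\in N_X(u)\}$. Then $\mathcal V\subseteq\mathcal Q$, with equality if $N_X=M$. As $\rho\downarrow0$, the compact sets $\operatorname{gph}G^X_\rho$ decrease to $\operatorname{gph}\mathcal V$. So, given $r>0$, one has $\mathcal V\subseteq G_\rho^X\subseteq\mathcal Q_r$ for small $\rho$, and Lemma 3.2 applies.

For a single-valued selection, take the unique solution of the variational inequality for $A_t+\sigma I$ on $X$. It is continuous in $t$, and it belongs to $G_\rho^X(t)$ for all $t$ when $\sigma>0$ is small. $\square$

## 4. Rigidity of stable regularizations

In orthonormal coordinates we write $u=(u',u_n)$ and denote the last basis vector by $e_n$; for $n=1$ the variable $u'$ is absent. For a test problem, the definition of a solution gives

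$$u\in\mathcal Q(t)\ \text{ and }\ u+\kappa e_n\in S(u)\text{ for some }\kappa>0\quad\Longrightarrow\quad\partial_n\phi(u)\ge\partial_n\phi(y_t).\tag{3}$$

Thus solutions can be confined by prescribing a single partial derivative of $\phi$. Convexity leaves much freedom in doing so, a fact exploited for another purpose in [3]. Given a point $y$ and $\Lambda>0$, let
$$\psi_{y,\Lambda}(u)=\tfrac12\big(u_n-y_n-\Lambda\|u'-y'\|^2\big)^2+\tfrac C2\|u'-y'\|^2 .$$
Then

$$\nabla\psi_{y,\Lambda}(y)=0,\qquad \partial_n\psi_{y,\Lambda}(u)=u_n-y_n-\Lambda\|u'-y'\|^2.\tag{4}$$

The second derivative in a direction $v$ equals
$$\big(v_n-2\Lambda\langle u'-y',v'\rangle\big)^2+\big(C-2\Lambda\,\partial_n\psi_{y,\Lambda}(u)\big)\|v'\|^2 .$$
We fix the constant $C$ so large that this form is positive definite on $B(K,1)$.

The next three lemmas use the hypothesis

$$(H)\qquad\text{every test problem admits stable regularizations.}$$

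The first one says that directions feasible for $S$ cannot lead out of $X$.

**Lemma 4.1.** *Suppose that $(H)$ holds. Let $x\in X$, $0<\|d\|\le1$ and $\kappa>0$. Let $V$ be an open set containing the segment $[x,x+d]$, such that $u+\kappa d\in S(u)$ for all $u\in V\cap X$. Then $x+d\in X$.*

**Proof.** Choose coordinates with $x=0$ and $d=ae_n$, $a>0$, and suppose that $ae_n\notin X$. For small $\rho>0$ the cylinder
$$R=\{u:\|u'\|\le\rho,\ -\rho\le u_n\le a\}$$
lies in $V$, and its top face does not meet $X$.

Consider the test problem with $\phi=\psi_{0,\Lambda}$, $\Lambda=2a/\rho^2$ and $y_t=tae_n$. By (3) and (4), every $u\in\mathcal Q(t)\cap R$ satisfies
$$u_n\ge ta+2a\|u'\|^2/\rho^2 .$$
This excludes the bottom and the lateral surface of $R$. The top face is excluded because $\mathcal Q(t)\subseteq X$. Hence $Z=\operatorname{gph}\mathcal Q\cap([0,1]\times R)$ is a branch.

By (2), $0\in Z(0)$. For $t=1$ the inequality forces $u$ onto the top face, so $Z(1)=\emptyset$. By Lemma 3.1 iii), this contradicts $(H)$. $\square$

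**Lemma 4.2.** *Suppose that $(H)$ holds and let $p\in\operatorname{bd}X$. There exist orthonormal coordinates with origin $p$, positive numbers $\kappa,\rho,a$, and a continuous function $g$ on $\{\|u'\|\le\rho\}$ with $|g|<a$, such that the cylinder $R=\{\|u'\|\le\rho,\ |u_n|\le a\}$ has the following properties:*

i) *$u+\kappa e_n\in S(u)$ for all $u\in R\cap X$;*

ii) *$R\cap X=\{u\in R:u_n\ge g(u')\}$ and $R\cap\operatorname{int}X=\{u\in R:u_n>g(u')\}$.*

**Proof.** Choose the coordinates and $\kappa>0$ so that $p=0$ and $\kappa e_n\in\operatorname{int}S(0)$. Lemma 2.1 gives $\eta>0$ and an open ball $V$ centered at $0$, of radius at most $1/2$, such that
$$u+\kappa(v',1)\in S(u)\qquad\text{for } u\in V\cap K,\ \ \|v'\|<\eta .$$
Let $D$ be the open cone $\{d:\|d'\|<\eta d_n\}$. By Lemma 4.1, the open set $(x+D)\cap V$ is contained in $X$ for each $x\in X\cap V$. Therefore

$$(x+D)\cap V\subseteq\operatorname{int}X\qquad\forall\,x\in X\cap V.\tag{5}$$

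Choose $a$ and $\rho<\eta a$ so small that $R\subseteq V$. Then i) holds. By (5) with $x=0$, the top face of $R$ lies in $\operatorname{int}X$. The bottom face does not meet $X$, since otherwise (5) would give $0\in\operatorname{int}X$.

Hence $g(u')=\min\{u_n:(u',u_n)\in R\cap X\}$ is well defined and $|g|<a$. The points of $R$ above the graph of $g$ are interior to $X$ by (5), and those below it are outside $X$. This proves ii). The graph of $g$ is the compact set $R\cap\operatorname{bd}X$, so $g$ is continuous. $\square$

The main step compares $M$ with the local geometry of $X$.

**Lemma 4.3.** *Suppose that $S$ is regular and that $(H)$ holds. In the situation of Lemma 4.2, let $R'=\{\|u'\|<\rho/2,\ |u_n|<a\}$. Then*
$$\langle\xi,y-x\rangle\le0\qquad\forall\,x\in R'\cap\operatorname{bd}X,\quad\forall\,\xi\in M(x),\quad\forall\,y\in R'\cap\operatorname{int}X .$$

**Proof.** Suppose that $\langle\xi,y-x\rangle>0$ for some such $x,\xi,y$. Let $F=R\cap\operatorname{bd}X$ be the graph of $g$, and let $F_0=\{u\in F:\|u'\|=\rho\}$ be its rim. Put $\bar y=(y',a)$.

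*Step 1.* We construct $\phi\in C^\infty(\mathbb R^n)$, with positive definite Hessian on $B(K,1)$, such that

$$\nabla\phi(y)=0,\qquad\nabla\phi(x)=-\xi,\qquad\partial_n\phi<0\ \text{ on }F_0,\qquad\partial_n\phi(\bar y)>\max_F\partial_n\phi.\tag{6}$$

Let $\psi=\psi_{y,\Lambda}$ with $\Lambda=8a/\rho^2$. On $F_0$ one has $\|u'-y'\|>\rho/2$ and $u_n-y_n<2a$, so $\partial_n\psi<0$ there by (4). Fix $\sigma>0$ so small that the vector $\zeta=-\xi-\sigma\nabla\psi(x)$ satisfies $\langle\zeta,x-y\rangle>0$. Put
$$\ell(u)=\Big\langle\zeta,\,u-\frac{x+y}2\Big\rangle,\qquad q(u)=\Lambda'\Big(\|u'\|^2-\frac{\rho^2}4\Big),\qquad\Lambda'>0.$$
Then $\ell(y)<0<\ell(x)$, and $q$ is negative at $x$ and at $y$. For large $\Lambda'$ one also has $q>\max\{0,\ell\}$ on $F_0$.

So the convex function $\max\{0,\ell,q\}$ coincides with $0$ near $y$, with $\ell$ near $x$, and with $q$ near $F_0$. Let $\theta$ be its convolution with a mollifier of sufficiently small support. Then $\theta$ is smooth and convex, and
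$$\nabla\theta(y)=0,\qquad\nabla\theta(x)=\zeta,\qquad\partial_n\theta=0\ \text{ on }F_0 .$$
Thus $\sigma\psi+\theta$ has the first three properties in (6).

Choose $a'$ with $\max\{y_n,\max g\}<a'<a$, and a smooth convex function $\chi$ on $\mathbb R$ that vanishes on $]-\infty,a']$. If $\chi'(a)$ is large enough, then $\phi(u)=\sigma\psi(u)+\theta(u)+\chi(u_n)$ has all four properties.

*Step 2.* Consider the test problem given by $\phi$ and $y_t=(1-t)y+t\bar y$. We claim that the closed set $Z=\operatorname{gph}\mathcal Q\cap([0,1]\times F)$ is a branch.

The point $y_t$ moves in the direction $e_n$, so convexity gives $\partial_n\phi(y_t)\ge\partial_n\phi(y)=0$. By (3) and (6), no solution lies on $F_0$. Hence $Z\subseteq[0,1]\times\operatorname{int}R$.

By regularity and (2), every solution in $R\setminus F$ lies on the segment $[y,\bar y]$. By Lemma 4.2 ii), this segment has positive distance from $F$. Therefore $Z$ is open in $\operatorname{gph}\mathcal Q$, which proves the claim.

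Now $-A_0x=\xi\in M(x)$, so $x\in Z(0)$. On the other hand $Z(1)=\emptyset$, by (3) and the last inequality in (6). By Lemma 3.1 iii), this contradicts $(H)$. $\square$

**Theorem 4.4.** *Let $K\subseteq\mathbb R^n$ be compact and convex, and let $S$ satisfy $(\Sigma)$ and be regular. The following statements are equivalent:*

i) *every monotone problem admits stable regularizations;*

ii) *every test problem admits stable regularizations;*

iii) *$X$ is convex and $N_{S(u)}(u)=N_X(u)$ for every $u\in X$.*

Statement iii) says exactly that, for every operator, the quasi-variational inequality has the same solutions as the variational inequality on the convex set $X$.

**Proof.** Clearly i) implies ii), and iii) implies i) by Proposition 3.3. Assume ii), that is, $(H)$.

*Step 1. $X$ is a finite union of disjoint convex bodies.* Let $p\in\operatorname{bd}X$, let $R'$ be as in Lemma 4.3, and put $\Omega=R'\cap\operatorname{int}X$.

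Suppose that a segment with endpoints in $\Omega$ contains a point $x\in\operatorname{bd}X$. Since $x\notin X^\circ$, there is $\xi\in M(x)\setminus\{0\}$. By Lemma 4.3, the function $\langle\xi,\cdot-x\rangle$ is nonpositive on the open set $\Omega$, hence negative there. It is then negative at both endpoints and zero at $x$, which is impossible.

So $\Omega$ is convex. By Lemma 4.2 ii), $R'\cap X$ is the closure of $\Omega$ in $R'$, and it is convex as well.

Thus every point of $X$ has a convex neighborhood in $X$ with nonempty interior. By compactness, $X$ has finitely many components $X_1,\dots,X_m$, each with nonempty interior. They are convex by the Tietze–Nakajima theorem [18], which states that a closed, connected and locally convex subset of $\mathbb R^n$ is convex.

*Step 2. $M=N_{X_i}$ on $X_i$.* At interior points both cones are $\{0\}$, by regularity. Let $x\in\operatorname{bd}X_i$. Lemma 4.3 with $p=x$, together with the convexity of $X_i$, gives $M(x)\subseteq N_{X_i}(x)$.

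Conversely, let $\nu\in N_{X_i}(x)$ and $w\in\operatorname{int}S(x)$. By Lemma 2.1, $u+(w-x)\in S(u)$ for all $u\in K$ near $x$. By Lemma 4.1, for small $\lambda>0$ the point $x+\lambda(w-x)$ belongs to $X$, hence to $X_i$. So $\langle\nu,w-x\rangle\le0$. Since $\operatorname{int}S(x)$ is dense in $S(x)$, we get $\nu\in M(x)$.

*Step 3. $m=1$.* We use the homotopy invariance and the additivity of the Brouwer degree [4]. Let $s$ be as in Lemma 2.1. The zeros of $I-s$ lie in $X^\circ=\bigcup_i\operatorname{int}X_i$. Since $s(K)\subseteq\operatorname{int}K$, one has $\deg(I-s,\operatorname{int}K,0)=1$.

Fix $z_i\in\operatorname{int}X_i$. For $u\in\operatorname{bd}X_i$, take $\nu\ne0$ in $N_{X_i}(u)=M(u)$. Then $\langle\nu,u-z_i\rangle>0$, and $\langle\nu,u-s(u)\rangle>0$ by (1). So the linear homotopy between $I-s$ and $I-z_i$ has no zero on $\operatorname{bd}X_i$, and $\deg(I-s,\operatorname{int}X_i,0)=1$. Additivity gives $m=1$, and iii) follows. $\square$

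**Remark 4.5.** Regularity cannot be omitted. Let $K=[-1,1]$ and $S(u)=[-1,\max\{u,0\}]$. Then $X=K$ and $M(0)\ne N_X(0)$. However, $\mathcal Q(t)$ is the union over $c\in[0,1]$ of the solution sets of the variational inequalities on $[-1,c]$. The maps $\bigcup_c G_\rho^{[-1,c]}$ are stable and their graphs decrease to $\operatorname{gph}\mathcal Q$, so statement i) holds.

The values must also have nonempty interior. For $K=[0,1]$ and $S(u)=\{u^2\}$, the solution map is constantly equal to the nonconvex set $X=\{0,1\}$, and so it is stable.

## 5. Stable selections for constraints with convex graph

We now allow the approximation to discard solutions. When $S$ has convex graph, $X$ is convex and $S$ is regular by Lemma 2.2. We first find a problem whose only solution is interior, so that every selection has to start from it.

**Lemma 5.1.** *Suppose that $S$ has convex graph. There exist $\phi\in C^\infty(\mathbb R^n)$, $c>0$ and $y_0\in\operatorname{int}X$ such that $\nabla^2\phi\ge cI$ and*

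$$\nabla\phi(y_0)=0,\qquad-\nabla\phi(u)\notin M(u)\quad\forall\,u\in\operatorname{bd}X.\tag{7}$$

**Proof.** Place the origin at a point of $X^\circ$ and let $\mu$ be the Minkowski functional of $K$. Given $u\in\operatorname{bd}X$, put $\lambda=\mu(u)\in\,]0,1]$ and choose $w\in\operatorname{int}S(u/\lambda)$, so that $\mu(w)<1$. The graph of $S$ contains $(0,0)$ and $(u/\lambda,w)$. Hence $\lambda w\in S(u)$, and $\mu(\lambda w)<\mu(u)$.

By continuity and compactness there is $\eta>0$ such that
$$\min_{S(u)}\mu\le\mu(u)-3\eta\qquad\forall\,u\in\operatorname{bd}X .$$
Mollify $\mu$ and add a small positive multiple of $\|u\|^2$. This gives a smooth $\phi$ with $\nabla^2\phi\ge cI$ and $|\phi-\mu|\le\eta$ on $K$.

No $u\in\operatorname{bd}X$ minimizes $\phi$ on $S(u)$, which is the second part of (7). Moreover $\phi(0)\le\eta$, while $\phi\ge2\eta$ on $\operatorname{bd}X$. So the minimizer $y_0$ of $\phi$ on $X$ is interior. $\square$

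We shall also use a fact familiar from quasi-Newton methods. If $\langle\nu,d\rangle>0$, then

$$P=I-\frac{dd^{\top}}{\|d\|^2}+\frac{\nu\nu^{\top}}{\langle\nu,d\rangle}\quad\text{is symmetric positive definite, and}\quad Pd=\nu.\tag{8}$$

**Theorem 5.2.** *Let $K\subseteq\mathbb R^n$ be compact and convex, and let $S$ satisfy $(\Sigma)$ and have convex graph. The following statements are equivalent:*

i) *every monotone problem admits single-valued stable selections;*

ii) *every test problem admits stable selections;*

iii) *$N_X(u)\subseteq N_{S(u)}(u)$ for every $u\in X$.*

**Proof.** In view of Proposition 3.3, it remains to show that ii) implies iii). Suppose that $\nu\in N_X(x)\setminus M(x)$ for some $x\in X$. Then $\nu\ne0$ and $x\in\operatorname{bd}X$. There is a vector $d$ with $x+d\in\operatorname{int}S(x)$ and $\langle\nu,d\rangle>0$. Let $P$ be given by (8), and let $\phi,c,y_0$ be given by Lemma 5.1.

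*Step 1. We make the Hessian proportional to $P$ near $x$.* Fix $\tau>0$ with $\tau P\le\frac c2I$. For $\sigma>0$ put
$$q(u)=\phi(x)+\langle\nabla\phi(x),u-x\rangle+\tfrac\tau2\langle P(u-x),u-x\rangle+2\sigma .$$
Let $\beta$ be a smooth convex function on $\mathbb R$ with $\beta(\lambda)=\max\{\lambda,0\}$ for $|\lambda|\ge\sigma$, and put $\tilde\phi=q+\beta\circ(\phi-q)$. Evaluating $\beta'\in[0,1]$ at $\phi-q$, we have
$$\nabla\tilde\phi=(1-\beta')\nabla q+\beta'\nabla\phi,\qquad\nabla^2\tilde\phi\ge(1-\beta')\tau P+\beta'cI\ge\tau P .$$

Since $(\phi-q)(x)=-2\sigma$, one has $\tilde\phi=q$ near $x$. Since $(\phi-q)(u)\ge\frac c4\|u-x\|^2-2\sigma$, one has $\tilde\phi=\phi$ where $\|u-x\|^2\ge12\sigma/c$. As $\nabla q(x)=\nabla\phi(x)$, it follows that $\nabla\tilde\phi\to\nabla\phi$ uniformly when $\sigma\to0$.

The set $\operatorname{bd}X$ is compact and $M$ has closed graph. So we can fix $\sigma$ so small that $\tilde\phi$ also satisfies (7).

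*Step 2. The interior solution disappears when it reaches $x$.* Let $V$ be a closed ball centered at $x$, of radius at most $1$. Take it so small that $\tilde\phi=q$ on a neighborhood of $V$ and $u+d\in\operatorname{int}S(u)$ for all $u\in V\cap K$.

Prolong the segment $[y_0,x]$ beyond $x$ to a point $y_1\in V$, and consider the test problem given by $\tilde\phi,y_0,y_1$. Let $t^*\in\,]0,1[$ be such that $y_{t^*}=x$. Since $y_0\in\operatorname{int}X$, the number $\langle\nu,y_t-x\rangle$ has the sign of $t-t^*$. In particular $y_t\notin X$ for $t>t^*$.

Suppose that $y_t\in V$, $u\in\mathcal Q(t)\cap V$ and $u\ne y_t$. Then $-A_tu=\tau P(y_t-u)$ is a nonzero element of $M(u)$, and (1) gives
$$0>\langle P(y_t-u),d\rangle=\langle\nu,y_t-u\rangle\ge\langle\nu,y_t-x\rangle .$$
Hence $t<t^*$. It follows that $\mathcal Q(t^*)\cap V=\{x\}$, and that $\mathcal Q(t)\cap V=\emptyset$ for $t>t^*$.

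As $\mathcal Q$ is closed, we can choose $0<t_1<t^*<t_2\le1$ such that $y_t\in V$ and $\mathcal Q(t)\cap\operatorname{bd}V=\emptyset$ for all $t\in[t_1,t_2]$. Then $Z_2=\operatorname{gph}\mathcal Q\cap([t_1,t_2]\times V)$ is a branch over $[t_1,t_2]$, with $y_{t_1}\in Z_2(t_1)$ and $Z_2(t_2)=\emptyset$.

*Step 3. Every stable selection follows this solution.* Suppose that $G_k\subseteq\mathcal Q_{1/k}$ are stable with nonempty values. By (2) and (7), $\mathcal Q(0)=\{y_0\}$, so $G_\infty(0)=\{y_0\}$.

For $t\le t_1$ one has $y_t\in\operatorname{int}X=X^\circ$. By (2), $Z_1=\{(t,y_t):0\le t\le t_1\}$ is a branch over $[0,t_1]$. Lemma 3.1 ii), applied to $Z_1$, gives $y_{t_1}\in G_\infty(t_1)$. Applied to $Z_2$, it then gives $Z_2(t_2)\ne\emptyset$, a contradiction. $\square$

Games with a shared constraint separate the two notions of Definition 2.3. Let $K=K_1\times\dots\times K_m$ with $m\ge2$, let $Y\subseteq K$ be closed and convex, and let
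$$S(u)=\prod_{i=1}^m\{w_i:(w_i,u_{-i})\in Y\}.$$
Condition $(\Sigma)$ holds, for instance, for $K=[0,1]^2$ and $Y=\{u\in K:u_1+u_2\le3/2\}$. The solutions of a test problem are the social Nash equilibria of the game in which all players have the cost $\phi(u)-\langle\nabla\phi(y_t),u\rangle$.

**Corollary 5.3.** *Suppose that this map $S$ satisfies $(\Sigma)$. Then every monotone problem admits stable selections. If $Y\ne K$, some test problem does not admit stable regularizations.*

**Proof.** The graph of $S$ is convex and $X=Y$. If $\nu\in N_Y(u)$ and $w\in S(u)$, then $\langle\nu_i,w_i-u_i\rangle\le0$ for each $i$. So $N_Y\subseteq M$, as is well known [5], and Theorem 5.2 applies.

Suppose that $N_Y=M$. The cones $M(u)$ are products, so $\nu\in N_Y(u)$ implies $(0,\dots,\nu_i,\dots,0)\in N_Y(u)$ for each $i$. Since $S$ has nonempty values and $m\ge2$, the set $Y$ projects onto each $K_i$. Hence $\langle\nu,w-u\rangle\le0$ for all $w\in K$. Every supporting half-space of $Y$ thus contains $K$, and $Y=K$. Theorem 4.4 completes the proof. $\square$

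## 6. The least tolerance for a moving ball

Theorem 4.4 concerns arbitrarily small tolerances. In a model case we can say how small the tolerance may be. Let $n\ge2$, let $L$ be a linear map with $\|L\|\le1/4$, and put

$$K=B(0,2),\qquad S(u)=B(Lu,1),\qquad\varepsilon=\max\{|\langle Lp,e\rangle|:\|p\|=\|e\|=1,\ p\perp e\}.\tag{9}$$

Then $\varepsilon\le1/4$, and $\varepsilon=0$ exactly when $L$ is a multiple of the identity.

**Theorem 6.1.** *For the constraints (9), the following statements hold.*

i) *Let $r>0$ and $r\ge10\,\varepsilon^2$. For every monotone problem with $\|A_tu\|\le1$ there is a stable map $G$ with $\mathcal Q\subseteq G\subseteq\mathcal Q_r$.*

ii) *Let $\varepsilon>0$. There is a monotone problem with $T=[0,1]$ and $\|A_tu\|\le1$, whose operators are gradients of smooth convex functions, for which no such map exists when $r\le\varepsilon^2/2000$.*

**Proof.** We use the variable $v=(I-L)u$. Thus $u\in X$ means $\|v\|\le1$, and $u+d\in S(u)$ means $\|v+d\|\le1$.

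i) Let $u\in X$, $a=A_tu$ and $b=(I-L^{\top})^{-1}a$. Writing $H(a,v)=\|a\|+\langle a,v\rangle$, we have
$$\max_{w\in S(u)}\langle a,u-w\rangle=H(a,v),\qquad\max_{w\in X}\langle a,u-w\rangle=H(b,v).$$
Suppose that $a\ne0$, and let $\hat a,\hat b$ be the normalized vectors. One has $\frac34\|b\|\le\|a\|\le\frac54\|b\|$. The component of $a$ along $\hat b$ is at least $\frac34\|b\|$, and its orthogonal component has norm at most $\varepsilon\|b\|$. Hence $\|\hat a-\hat b\|\le\frac43\varepsilon$.

From the identity $2H(\hat a,v)=\|\hat a+v\|^2+1-\|v\|^2$ we get
$$H(\hat a,v)\le2H(\hat b,v)+2\varepsilon^2,$$
and the same inequality holds with $\hat a$ and $\hat b$ interchanged. Since $\|a\|\le1$, it follows that
$$H(a,v)\le\tfrac52H(b,v)+2\varepsilon^2,\qquad\text{and}\qquad H(a,v)=0\ \Longrightarrow\ H(b,v)\le3\varepsilon^2 .$$
Both assertions are trivial for $a=0$. For $\rho=3r/10$ they give $\mathcal Q\subseteq G^X_\rho\subseteq\mathcal Q_r$, and Lemma 3.2 applies.

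ii) Choose orthonormal $p,e$ with $\langle Lp,e\rangle=-\varepsilon$. Decompose vectors as $z=z_1e+z^\perp$ with $z^\perp\perp e$. Let $\Pi$ be the linear map that multiplies $e$ by $\varepsilon^{-2}$ and $e^\perp$ by $\varepsilon^{-1}$. We use the coordinates $z=\Pi(v-e)$, so that $v=(1+\varepsilon^2z_1)e+\varepsilon z^\perp$. Put
$$d=\frac\varepsilon4\,p-\frac{\varepsilon^2}{10}\,e,\qquad R=\Big\{u:\ |z_1|\le\frac1{50},\ \ \|z^\perp\|\le\frac1{10}\Big\}.$$
For $u\in R\cap K$ one has $u+d\in S(u)$, because
$$\|v+d\|^2\le(1-0.08\,\varepsilon^2)^2+(0.35\,\varepsilon)^2\le1 .$$

The vector $h=\Pi(I-L)d$ satisfies
$$h_1=\tfrac14-\tfrac1{10}\big(1-\langle Le,e\rangle\big)\ge\tfrac18 .$$
By (8), there is a symmetric positive definite $P$ with $Ph=e$ and $\|P\|\le9$. The function $\Phi(z)=(1+\langle Pz,z\rangle)^{1/2}$ is smooth and convex, with $\|\nabla\Phi\|\le3$. Let $A_t$ be the gradient, with respect to $u$, of
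$$\frac{\varepsilon^2}4\,\Phi\Big(z-\frac t{50}\,e\Big),\qquad t\in[0,1].$$
Then $\|A_tu\|\le\frac{\varepsilon^2}4\cdot3\cdot\varepsilon^{-2}\cdot\frac54<1$, and
$$\langle A_tu,d\rangle=\frac{\varepsilon^2}4\cdot\frac{z_1-t/50}{\Phi(z-te/50)} .$$
On $R$ the denominator is at most $5/4$.

Let $c=1/2000$, $r\le c\,\varepsilon^2$ and $u\in\mathcal Q_r(t)\cap R$. Testing with $w=u+d$ gives the first inequality below. The bound $\|v\|^2\le(1+r)^2\le1+3r$ gives the second:
$$z_1\ge\frac t{50}-5c,\qquad2z_1+\|z^\perp\|^2\le3c .$$
Hence $|z_1|\le5c<1/50$ and $\|z^\perp\|^2\le13c<1/100$, so $u\notin\operatorname{bd}R$. For $t=1$ the two inequalities are incompatible. For $t=0$, the point with $z=0$ lies in $X$ and is a zero of $A_0$, so it belongs to $\mathcal Q(0)$.

If $G$ were stable with $\mathcal Q\subseteq G\subseteq\mathcal Q_r$, then $Z=\operatorname{gph}G\cap([0,1]\times R)$ would be a branch with $Z(0)\ne\emptyset$ and $Z(1)=\emptyset$. This contradicts Lemma 3.1 i). $\square$

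We end by collecting what has been proved for constraint maps with convex graph, the class considered in [12, Corollary 5.5].

**Corollary 6.2.** *Let $K\subseteq\mathbb R^n$ be compact and convex, and let $S$ satisfy $(\Sigma)$ and have convex graph. Exactly one of the following cases occurs:*

i) *$M=N_X$ on $X$. The problem is a variational inequality, and every monotone problem admits stable regularizations.*

ii) *$M\supseteq N_X$ on $X$, with strict inclusion somewhere. Every monotone problem admits stable selections, but some test problem does not admit stable regularizations.*

iii) *$M(x)\not\supseteq N_X(x)$ for some $x\in X$. Some test problem does not admit stable selections.*

*The games of Corollary 5.3 with $Y\ne K$ fall under ii). The moving balls (9) fall under i) if $L$ is a multiple of the identity, and under iii) otherwise, however small $L$ is.*

**Proof.** Only the last sentence remains to be checked. Let $u\in\operatorname{bd}X$ and $v=(I-L)u$, so that $\|v\|=1$. Then $M(u)=\mathbb R_+v$ and $N_X(u)=\mathbb R_+(I-L^{\top})v$. One of these rays contains the other only if they coincide. They coincide for all unit vectors $v$ exactly when $L$ is a multiple of the identity. $\square$
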